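# Minimax MSE of DOA Estimation of a Single Source With a Large Distributed Array Under a Bit-Rate Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sensors of a distributed array must compress their readings before a direction of arrival (DOA) can be computed. We determine the smallest worst-case mean-squared error (MSE), including its leading constant, that any compression scheme and estimator can achieve at a given bit rate. The setting is a single Gaussian source in white Gaussian noise and a uniform linear array of $n\to\infty$ sensors. The array signal-to-noise ratio $\gamma$ is fixed and known, the rate is fixed, there are $m\gg\log n$ snapshots, and the sensors share randomness. We solve the problem both for separate encoders and for protocols with unlimited interaction. If each sensor may send $R$ nats per reading, the best interactive protocol retains the fraction $1-e^{-2R}/(1+\gamma(1-e^{-R}))$ of the Fisher information, and two rounds suffice. Without interaction the fraction is given by a variational formula, which equals $(1+\gamma)(1-e^{-R})^2/(1+\gamma(1-e^{-R}))$ when $e^R\ge1+2R$. We also solve both problems under a total rate budget. Randomly dropping readings of fixed word length is suboptimal by a factor that diverges at low rates.**

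***Index Terms*—Direction of arrival (DOA), distributed arrays, entropy power inequality, Fisher information, interactive communication.**

## I. INTRODUCTION

Direction finding with a sensor array is well understood when all readings reach one processor. The Cramér–Rao bound is classical [2], and subspace estimators have been analyzed for arrays whose size is comparable to the number of snapshots [3]. In a distributed array the readings must first cross links of limited capacity.

Suryaprakash and Nadakuditi [1] studied one response to this constraint, in which every sensor forwards a random fraction $p$ of its readings. They identified a critical fraction for MUSIC and, subject to a conjecture, derived its MSE above that fraction. They noted that quantization and other forms of compression fall outside their analysis. This leaves open how accurately a source can be localized with the available bandwidth when the sensors may use it in any way.

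That question belongs to multiterminal estimation [4], [5], where matching lower bounds are rare. Hadar, Liu, Polyanskiy and Shayevitz [6] found the exact global minimax constant for estimating a correlation between two parties with unlimited samples. Their local bounds match only at zero correlation. Rahmani, Yassaee and Aref [7] treated covariance estimation by many agents, up to logarithmic factors. Fisher information bounds such as [8] concern terminals whose samples are independent. Weiss [9] computed the Cramér–Rao bound for localization after rate-distortion-optimal compression, and showed that such compression can be suboptimal. The closest exact result is that of Ordentlich and Polyanskiy [10], on separately compressing two independent Gaussian vectors to estimate their inner product.

In an array, the distribution of the data at any one sensor does not depend on the DOA. All the information lies in weak correlations among many sensors, and the cumulative effect of these correlations cannot be neglected.

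We obtain the exact asymptotic minimax MSE for a large uniform linear array with a Gaussian source, white Gaussian noise, fixed known array SNR and any fixed positive rate. We treat separate encoders and fully interactive protocols, under a per-sensor or a total budget. The lower bounds hold for any number of snapshots and impose no structure on the encoders. The matching protocols use shared randomness and need $m/\log n\to\infty$, which includes the proportional regime of [1]. To our knowledge, no exact limit was previously known for DOA estimation over all encoders of a given rate.

The main step in both lower bounds is to split the noise at each sensor into two parts. This separates what a message leaves unknown about a reading from what it leaves unknown about the source. The device is related to decompositions of measures by weak Gaussian observations [14]. We also use the entropy power argument from the Gaussian CEO problem [11], [12].

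Section II describes the model. Section III states the results and proves the lower bounds. Section IV constructs optimal protocols and compares them with random deletion. Section V gives numerical values, and Section VI concludes.

## II. SYSTEM MODEL AND COMMUNICATION PROTOCOLS

A uniform linear array of $n$ sensors records $m$ snapshots. Put
$$\sigma^2=\frac{n^2-1}{12},\qquad d_k=\frac{k-(n+1)/2}{\sigma},$$
so that $\sum_k d_k=0$, $\sum_k d_k^2=n$ and $|d_k|\le\sqrt3$. Sensor $k$ holds
$$x_k=\sqrt\rho\,e^{i\omega\sigma d_k}s+z_k\in\mathbb C^m,\qquad \rho=\gamma/n. \tag{1}$$
The array SNR $\gamma>0$ is fixed and known. We describe the DOA by the electrical angle $\omega$, which lies in a fixed closed interval $\Omega\subset(-\pi,\pi)$ of positive length.

We identify $\mathbb C^m$ with $\mathbb R^M$, where $M=2m$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. Multiplication by $i$ is an orthogonal antisymmetric matrix $J$. The vectors $s,z_1,\dots,z_n$ are independent $\mathcal N(0,I_M)$, and $X=(x_1,\dots,x_n)$. Logarithms are natural, so one bit is $\log2$ nats.

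In an **interactive protocol** the sensors broadcast bits. All parties share a random seed independent of the data. The seed and the past bits determine who speaks next, or whether the protocol stops. Each bit is a function of the seed, the past bits and the speaker's data. The estimate $\hat\omega$ is a function of the seed and the transcript $\Pi$.

A protocol is **one-way** if $\Pi=(U_1,\dots,U_n)$, where $U_k$ depends only on $x_k$ and the seed.

Fix $R>0$. We consider two budgets.

* **Per-sensor:** each sensor sends at most $Rm$ nats.
* **Total:** the sensors together send at most $Rnm$ nats.

For either budget, $\mathrm{MSE}_{\rm int}$ and $\mathrm{MSE}_{\rm one}$ denote the infimum of $\sup_{\omega\in\Omega}\mathbb E(\hat\omega-\omega)^2$ over all estimators and all protocols of the respective type.

When analyzing a fixed $\omega$, we multiply $x_k$ by $e^{-i\omega\sigma d_k}$, so that $x_k=\sqrt\rho\,s+z_k$. Define the sum beam, the difference beam and their product by
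$$y_0=\frac1{\sqrt n}\sum_kx_k,\qquad y_1=\frac1{\sqrt n}\sum_kd_kx_k,\qquad F=\langle Jy_0,y_1\rangle. \tag{2}$$
The beams are independent, with covariances $(1+\gamma)I$ and $I$. Hence $\mathbb EF^2=M(1+\gamma)$.

The score of $(s,X)$ for $\omega$ is $\sigma\sqrt\gamma\langle Js,y_1\rangle$, and $\mathbb E[s|X]=\sqrt\gamma\,y_0/(1+\gamma)$. The score of $X$ is therefore $\sigma\gamma F/(1+\gamma)$, and its Fisher information is
$$\mathcal I_0=\frac{\sigma^2M\gamma^2}{1+\gamma}\sim\frac{mn^2\gamma^2}{6(1+\gamma)}. \tag{3}$$
For a deterministic protocol, meaning one with a fixed seed, the Fisher information $\mathcal I(\omega)$ of the transcript satisfies
$$\frac{\mathcal I(\omega)}{\mathcal I_0}=\frac{\mathbb E(\mathbb E[F|\Pi])^2}{M(1+\gamma)}=1-\frac{\mathbb E\operatorname{Var}(F|\Pi)}{M(1+\gamma)}. \tag{4}$$

## III. MINIMAX MSE UNDER A RATE CONSTRAINT

### A. Limits for One-Way and Interactive Protocols

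Let $\nu$ be the uniform probability measure on $[-\sqrt3,\sqrt3]$. A *profile* is an even measurable function $r\ge0$ on this interval. It assigns a rate to each position in the array. Define
$$t_0=\int e^{-r}d\nu,\quad t_2=\int u^2e^{-r(u)}d\nu(u),\quad \epsilon_0(r)=\frac{t_0}{1+\gamma(1-t_0)},\quad \epsilon_1(r)=t_2. \tag{5}$$
A profile is *admissible* if $r\le R$ under the per-sensor budget, or if $\int r\,d\nu\le R$ under the total budget. Set
$$\eta_{\rm int}=\sup_r\,\big[1-\epsilon_0(r)\epsilon_1(r)\big], \tag{6}$$
$$\eta_{\rm one}=\sup\sum_j\alpha_j\big(1-\epsilon_0(r_j)\big)\big(1-\epsilon_1(r_j)\big). \tag{7}$$
The first supremum is over admissible profiles. The second is over finitely many profiles $r_j$ and weights $\alpha_j>0$ with sum one, such that $\sum_j\alpha_jr_j$ is admissible.

In the next two propositions, $o(1)$ tends to zero as $n\to\infty$, uniformly in $m\ge1$ and in the protocol.

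**Proposition 1 (Interactive Protocols):** Every deterministic protocol within the budget satisfies
$$\sup_\omega\mathcal I(\omega)/\mathcal I_0\le\eta_{\rm int}+o(1).$$

**Proposition 2 (One-Way Protocols):** Fix a probability density $\lambda$ on $\Omega$. Every deterministic one-way protocol within the budget satisfies
$$\int\lambda(\omega)\,\mathcal I(\omega)\,d\omega\big/\mathcal I_0\le\eta_{\rm one}+o(1).$$

**Theorem 1 (Minimax MSE):** In the model of Section II, fix $\gamma,R>0$ and either budget. As $n\to\infty$ with $m/\log n\to\infty$,
$$mn^2\,\mathrm{MSE}_{\rm int}\to\frac{6(1+\gamma)}{\gamma^2\,\eta_{\rm int}},\qquad mn^2\,\mathrm{MSE}_{\rm one}\to\frac{6(1+\gamma)}{\gamma^2\,\eta_{\rm one}}. \tag{8}$$
The interactive limit is unchanged if only two rounds of simultaneous messages are allowed. The corresponding lower bounds on the limit inferior hold for every sequence $m\ge1$.

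### B. Closed Forms and Extreme Rates

**Corollary 1:** Under the per-sensor budget, for every $R>0$,
$$\eta_{\rm int}=1-\frac{e^{-2R}}{1+\gamma(1-e^{-R})}. \tag{9}$$
If $e^R\ge1+2R$, then also
$$\eta_{\rm one}=\frac{(1+\gamma)(1-e^{-R})^2}{1+\gamma(1-e^{-R})}. \tag{10}$$

**Corollary 2:** Fix $\gamma$. Under either budget, as $R\to\infty$,
$$1-\eta_{\rm one}=\Theta(e^{-R}),\qquad 1-\eta_{\rm int}=\Theta(e^{-2R}).$$
Under either budget, $\eta_{\rm one}\le3R$, and $\eta_{\rm one}=\Theta(R)$ as $R\to0$. Under the total budget, $\eta_{\rm int}\sim(4+\gamma)R$ as $R\to0$.

The corollaries are proved in Appendix C.

### C. Discussion

The numbers $\epsilon_0$ and $\epsilon_1$ are the relative errors with which the two beams can be reconstructed after ideal Gaussian quantization with profile $r$. A one-way receiver multiplies the two reconstructions, so an error in either beam costs information. After feedback, the sensors can correlate their raw data with both reconstructions. Only the product of the two errors is then lost.

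Theorem 1 shows that nothing improves on these two schemes. In particular, data-dependent censoring, binning, lattice codes and further rounds give no asymptotic gain. By Corollary 2, interaction asymptotically halves the rate needed to come very close to the centralized Cramér–Rao bound. Under a small total budget it reduces the MSE by a factor of at least $(4+\gamma)/3-o(1)$.

The product form and the time sharing in (7) have counterparts in [10]. The condition $e^R\ge1+2R$ corresponds to the threshold of about $0.906$ bit per real entry found there.

### D. Information Rates and Noise Splitting

Fix $\omega$ and a deterministic protocol. For a random vector $v\in\mathbb R^M$ and a random positive definite $M\times M$ matrix $B$, write
$$\mathsf N(v|\mathcal F)=\frac{e^{2h(v|\mathcal F)/M}}{2\pi e},\qquad G(B)=\exp\Big(\frac1M\mathbb E\log\det B\Big),$$
where $h$ is differential entropy. The properties (A1)–(A6) used below are collected in Appendix A.

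Define
$$R_k=\frac{I(x_k;\Pi|s)}m,\qquad c_k=e^{-R_k},\qquad C_k=\operatorname{Cov}(x_k|s,\Pi).$$
For a vector $(c_k)$ we write $t_j=n^{-1}\sum_kd_k^jc_k$, for $j=0,1,2$. Divide $[-\sqrt3,\sqrt3]$ into $n$ equal cells. If $c_k=c_{n+1-k}$, then $t_1=0$, and the profile equal to $-\log c_k$ on the $k$th cell has the same $t_0$ and $t_2$ up to $O(1/n)$.

Let $\tau=n^{-1/3}$. Write $z_k=\sqrt\tau\,z_k'+\sqrt{1-\tau}\,z_k''$ with independent standard Gaussian vectors, and put
$$\xi_k=\sqrt\rho\,s+\sqrt\tau\,z_k',\qquad B_k=\operatorname{Cov}(x_k|s,\Pi,\xi_k).$$
Thus $x_k=\xi_k+\sqrt{1-\tau}\,z_k''$. The vector $\xi_k$ accounts for all the dependence of $x_k$ on $s$, but it reveals little per coordinate about either.

**Lemma 1:**

1. Given $(s,\Pi)$, the $x_k$ are independent, and $G(C_k)\ge\mathsf N(x_k|s,\Pi)=c_k$.
2. The total budget implies $\sum_kR_k\le nR$. The per-sensor budget implies $R_k\le R$ for all $k$.
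3. $B_k$ is a function of $(\Pi,\xi_k)$. Moreover, $\mathbb E[B_k|s,\Pi]\preceq C_k$ and $G(B_k)\ge(1-\tau)c_k$.
4. For every set $\mathcal K$ of sensors, $I(s;(\xi_k)_{k\in\mathcal K}|\Pi)\le|\mathcal K|M\rho/(2\tau)$.

*Proof:* Each transmitted bit constrains only the speaker's data. Hence $\{\Pi=\pi\}$ is a product set $\prod_k\mathcal A_{k,\pi}$. We discard transcripts of probability zero. Given $(s,\Pi)$, the $x_k$ are then independent, with laws $\mathcal N(\sqrt\rho s,I)$ conditioned on $\mathcal A_{k,\Pi}$. The definition of $R_k$ and (A4) complete part 1.

Conditional independence gives
$$m\sum_kR_k=I(X;\Pi|s)\le H(\Pi),\qquad mR_k=I(x_k;\Pi|s,x_{-k})\le H(\Pi|x_{-k}),$$
where $x_{-k}$ denotes the other sensors' data. Given $x_{-k}$, the transcript is determined by the bits of sensor $k$, and the possible bit strings form a prefix-free set. This proves part 2.

Given $(s,\Pi,\xi_k)$, the law of $x_k$ is $\mathcal N(\xi_k,(1-\tau)I)$ conditioned on $\mathcal A_{k,\Pi}$. This law does not involve $s$. The matrix inequality in part 3 is the law of total covariance. Also,
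$$I(x_k;\Pi|s,\xi_k)\le I(x_k,\xi_k;\Pi|s)=mR_k,$$
so $\mathsf N(x_k|s,\Pi,\xi_k)\ge(1-\tau)c_k$. Now (A4) completes part 3.

For part 4, let $\mathbb Q$ be the law obtained by deleting the term $\sqrt\rho s$ from $\xi_k$, and hence from $x_k$, for all $k\in\mathcal K$. The true law $\mathbb P$ satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)=|\mathcal K|M\rho/(2\tau)$. Under $\mathbb Q$, the vectors $s$ and $(\xi_k)_{k\in\mathcal K}$ are independent given $\Pi$, because $\{\Pi=\pi\}$ is a product set. Mutual information is the smallest divergence from a product law. The chain rule therefore bounds the conditional mutual information by $\mathrm{KL}(\mathbb P\|\mathbb Q)$. ∎

### E. Proof of Proposition 1

Put $\Delta=t_0t_2-t_1^2=n^{-2}\sum_{k<l}(d_k-d_l)^2c_kc_l$. We first show that
$$\frac{\mathcal I(\omega)}{\mathcal I_0}\le1-\frac{\Delta}{1+\gamma(1-t_0)}+O(n^{-1/12}), \tag{11}$$
with an implied constant depending only on $\gamma$.

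*1) Decomposition of the variance.* Antisymmetry of $J$ gives
$$F=\frac1n\sum_{k<l}(d_k-d_l)\langle Jx_l,x_k\rangle.$$
Let $\bar y_j=\mathbb E[y_j|s,\Pi]$ and $w_k=J(d_k\bar y_0-\bar y_1)$. Expand $F$ around the conditional means of the $x_k$. By conditional independence, the linear and bilinear terms are mutually orthogonal. Thus
$$\mathbb E\operatorname{Var}(F|\Pi)\ge\mathbb E\operatorname{Var}(F|s,\Pi)=\mathcal V_1+\mathcal V_2, \tag{12}$$
where
$$\mathcal V_1=\frac1n\sum_k\mathbb E\,w_k^TC_kw_k,\qquad \mathcal V_2=\frac1{n^2}\sum_{k<l}(d_k-d_l)^2\,\mathbb E\operatorname{tr}(C_kJC_lJ^T).$$
By (A1) and Lemma 1,
$$\mathcal V_2\ge M\Delta. \tag{13}$$
A related two-party entropy bound for a Gaussian inner product appears in [13]. The difficulty here is $\mathcal V_1$: since $C_k$ depends on $s$, it could be small precisely in the direction $w_k$.

*2) Entropy of the source.* This step is the CEO argument of [11], [12]. By (A6), $\mathsf N(y_0|s,\Pi)\ge t_0$. Write $s=\sqrt\gamma\,y_0/(1+\gamma)+\tilde s$, where $\tilde s\sim\mathcal N(0,I/(1+\gamma))$ is independent of $X$. Expanding $h(s,y_0|\Pi)$ in both orders gives
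$$\mathsf N(y_0|\Pi)=(1+\gamma)\,\mathsf N(s|\Pi)\,\mathsf N(y_0|s,\Pi).$$
A second use of (A6) gives
$$\mathsf N(s|\Pi)\ge\frac{\gamma\,\mathsf N(y_0|\Pi)}{(1+\gamma)^2}+\frac1{1+\gamma}\ge\frac{\gamma t_0\mathsf N(s|\Pi)+1}{1+\gamma}.$$
Consequently,
$$\mathsf N(s|\Pi)\ge\frac1{1+\gamma(1-t_0)}. \tag{14}$$

*3) Entropy of $\bar y_0$.* Let $\bar C=n^{-1}\sum_kC_k$. For a fixed transcript, the Jacobian of $s\mapsto\mathbb E[x_k|s,\Pi]$ is $\sqrt\rho\,C_k$. So $s\mapsto\bar y_0$ has Jacobian $\sqrt\gamma\,\bar C$. This matrix is positive definite everywhere, and the map is therefore injective. A change of variables and (A2) give
$$\mathsf N(\bar y_0|\Pi)=\gamma\,G(\bar C)^2\,\mathsf N(s|\Pi),\qquad G(\bar C)\ge t_0. \tag{15}$$

*4) A small subarray.* Let $L=\lceil n^{1/3}\rceil$, and fix indices $\mathbf k=(k_1,\dots,k_L)$, with repetitions allowed. Define
$$W_j=\frac1L\sum_{l=1}^Ld_{k_l}^jB_{k_l},\qquad D=W_2-W_1W_0^{-1}W_1.$$
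Let $\Delta_{\mathbf k}$ be defined like $\Delta$, with the averages $t_j$ taken over $\mathbf k$. Since $w_k$ is a function of $(s,\Pi)$, part 3 of Lemma 1 gives
$$\frac1L\sum_l\mathbb E\,w_{k_l}^TC_{k_l}w_{k_l}\ge\frac1L\sum_l\mathbb E\,w_{k_l}^TB_{k_l}w_{k_l}\ge\mathbb E\,(J\bar y_0)^TD(J\bar y_0). \tag{16}$$
The last inequality follows by minimizing the quadratic form over the value of $\bar y_1$.

Suppose $\Delta_{\mathbf k}>0$. The matrix $D$ is measurable with respect to $\mathcal G=\sigma(\Pi,\xi_{k_1},\dots,\xi_{k_L})$. By (A1), (A4) and part 4 of Lemma 1, the right side of (16) is at least
$$\mathbb E\operatorname{tr}\big(D\operatorname{Cov}(J\bar y_0|\mathcal G)\big)\ge M\,G(D)\,\mathsf N(\bar y_0|\mathcal G)\ge M\,G(D)\,e^{-L\rho/\tau}\,\mathsf N(\bar y_0|\Pi). \tag{17}$$
The block matrix with rows $(W_0,W_1)$ and $(W_1,W_2)$ has determinant $\det W_0\det D$. Hence (A5) gives
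$$G(D)\ge(1-\tau)^2\Delta_{\mathbf k}/G(W_0). \tag{18}$$
If $\Delta_{\mathbf k}=0$, the resulting lower bound on (16) is zero and holds trivially.

*5) Averaging over subarrays.* Let $\mathbb E_{\mathbf k}$ denote the average over independent uniform indices. The left side of (16) averages to $\mathcal V_1$. By (A2) and (A3),
$$\mathbb E_{\mathbf k}G(W_0)\le G\Big(\frac1n\sum_kB_k\Big)\le G(\bar C).$$
Since $c_k$ and $d_k$ are bounded, $\mathbb E_{\mathbf k}|\Delta_{\mathbf k}-\Delta|=O(L^{-1/2})$. The Cauchy–Schwarz inequality now yields
$$\mathbb E_{\mathbf k}\frac{\Delta_{\mathbf k}}{G(W_0)}\ge\frac{(\mathbb E_{\mathbf k}\sqrt{\Delta_{\mathbf k}})^2}{G(\bar C)},\qquad (\mathbb E_{\mathbf k}\sqrt{\Delta_{\mathbf k}})^2\ge\Delta-O(L^{-1/4}).$$
The denominator cancels one factor $G(\bar C)$ in (15), and the remaining factor is at least $t_0$. Also, $\tau+L\rho/\tau=O(n^{-1/3})$. Combining (14)–(18), we obtain
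$$\frac{\mathcal V_1}M\ge\frac{\gamma t_0\Delta}{1+\gamma(1-t_0)}-O(n^{-1/12}).$$
Together with (4), (12) and (13), this proves (11).

*6) Symmetrization.* We have
$$\frac{\Delta}{1+\gamma(1-t_0)}=\frac{\Delta}{1+\gamma}\sum_{j\ge0}\Big(\frac{\gamma t_0}{1+\gamma}\Big)^j.$$
This is a positive combination of exponentials of linear functions of $(R_k)$, so it is convex in $(R_k)$. It is also invariant under reversal of the array. Replacing $R_k$ by $(R_k+R_{n+1-k})/2$ therefore cannot increase it. The new rates have $t_1=0$, and they define an admissible profile by part 2 of Lemma 1. The proposition follows from (5), (6) and (11). ∎

### F. Proof of Proposition 2

*1) A representation of the score.* Let $A$ be a deterministic symmetric matrix that commutes with $J$ and satisfies $0\preceq A\preceq I$. It will be chosen in step 4, independently of $\omega$. Put $z_{(j)}=n^{-1/2}\sum_kd_k^jz_k$ and
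$$\Lambda=\big\langle J\big((I-A)s+\sqrt\gamma\,Az_{(0)}\big),\,z_{(1)}\big\rangle.$$
We have $z_{(1)}=y_1$ and $\mathbb E[\sqrt\gamma\,z_{(0)}|X]=\mathbb E[s|X]$. Thus $\mathbb E[\Lambda|X]=\sqrt\gamma F/(1+\gamma)$, and (4) becomes
$$\frac{\mathcal I(\omega)}{\mathcal I_0}=\frac{1+\gamma}{\gamma M}\,\mathbb E(\mathbb E[\Lambda|\Pi])^2. \tag{19}$$

Let $\Lambda''$ be obtained by replacing every $z_k$ with $z_k''$. The vectors entering the first argument of the inner product are jointly independent of those entering the second. Hence $\|\Lambda-\Lambda''\|_{L^2}=O(\sqrt{\tau M})$ and $\|\Lambda\|_{L^2}=O(\sqrt M)$. The replacement changes (19) by $O(\sqrt\tau)$.

Since $JA$ is antisymmetric, with $K=J(I-A)$ we have
$$\Lambda''=\frac1{\sqrt n}\sum_kd_k\langle Ks,z_k''\rangle+\frac{\sqrt\gamma}n\sum_{k<l}(d_k-d_l)\langle JAz_l'',z_k''\rangle.$$
Conditioning on $(s,\xi_1,\dots,\xi_n,\Pi)$ replaces each $z_k''$ by $g_k=\mathbb E[z_k''|\xi_k,U_k]$. Because the protocol is one-way, the $g_k$ are independent and centered given $(s,\xi_1,\dots,\xi_n)$. Their conditional covariances $Q_k$ depend only on $\xi_k$ and satisfy $0\preceq Q_k\preceq I$. Jensen's inequality and orthogonality give
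$$\mathbb E(\mathbb E[\Lambda''|\Pi])^2\le\frac1n\sum_kd_k^2\,\mathbb E\,s^TK^TQ_kKs+\frac\gamma{n^2}\sum_{k<l}(d_k-d_l)^2\,\mathbb E\operatorname{tr}(Q_kJAQ_lAJ^T). \tag{20}$$

*2) Decoupling.* Let $\bar Q_k=\mathbb EQ_k$ and $\beta=\rho/(\rho+\tau)=o(1)$. We have $\operatorname{Cov}(s|\xi_k)=(1-\beta)I$ and $\mathbb E\|\mathbb E[s|\xi_k]\|^2=\beta M$. Therefore
$$\mathbb E\,s^TK^TQ_kKs\le\operatorname{tr}\big((I-A)^2\bar Q_k\big)+\beta M. \tag{21}$$

For $k\ne l$, the coordinate pairs of $(\xi_k,\xi_l)$ are independent Gaussian pairs with correlation $\beta$. Expansion in Hermite polynomials shows that square-integrable functions of the two vectors have correlation at most $\beta$ in absolute value. Apply this entrywise, then use Cauchy–Schwarz and $\|Q_k\|_F^2\le M$. This gives
$$\mathbb E\operatorname{tr}(Q_kJAQ_lAJ^T)\le\operatorname{tr}(\bar Q_kJA\bar Q_lAJ^T)+\beta M. \tag{22}$$

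*3) Averaging over the DOA.* In the original coordinates (1), the joint law of $(\xi_k,z_k'',U_k)$ does not depend on $\omega$. Hence $\bar Q_k=O_k^T\hat Q_kO_k$, where $O_k=e^{\omega\sigma d_kJ}$ and $\hat Q_k$ does not depend on $\omega$. Write
$$P_k=\tfrac12(\hat Q_k+J^T\hat Q_kJ),\qquad Z_k=\hat Q_k-P_k.$$
Then $P_k$ commutes with $J$, $Z_k$ anticommutes with $J$, and $\bar Q_k=P_k+Z_kO_k^2$.

A matrix that anticommutes with $J$ has trace zero. We may therefore replace $\bar Q_k$ by $P_k$ in (21). For the same reason,
$$\operatorname{tr}(\bar Q_kJA\bar Q_lAJ^T)=\operatorname{tr}(P_kAP_lA)-\operatorname{tr}\big(Z_kAZ_lA\,e^{2\omega(l-k)J}\big).$$
The integral of the last term against $\lambda$ is at most $M|\int\lambda(\omega)e^{2i(l-k)\omega}d\omega|$ in absolute value. By the Riemann–Lebesgue lemma, these terms contribute $o(M)$ to the integral of (20).

*4) Choice of $A$.* Put $S_j=n^{-1}\sum_kd_k^jP_k$. The integral of (20) is now at most
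$$\operatorname{tr}\big((I-A)^2S_2\big)+\gamma\operatorname{tr}(S_2AS_0A)-\gamma\operatorname{tr}(S_1AS_1A)+o(M).$$
The subtracted trace is nonnegative. Choose $A=(I+\gamma S_0)^{-1}$, so that $(I-A)^2+\gamma AS_0A=\gamma S_0A$. Then
$$\frac{\int\lambda\,\mathcal I\,d\omega}{\mathcal I_0}\le\frac{1+\gamma}M\operatorname{tr}\big(S_2S_0(I+\gamma S_0)^{-1}\big)+o(1). \tag{23}$$

*5) Reduction to profiles.* Let $e_1,\dots,e_M$ be an orthonormal eigenbasis of $S_0$. Put $c_{ki}=1-e_i^TP_ke_i$ and $t_{ji}=n^{-1}\sum_kd_k^jc_{ki}$. The main term of (23) equals
$$\frac1M\sum_{i=1}^M\frac{(1+\gamma)(1-t_{0i})}{1+\gamma(1-t_{0i})}\,(1-t_{2i}). \tag{24}$$
Each summand has the form $(1-\epsilon_0)(1-\epsilon_1)$.

Since $\mathbb EB_k=(1-\tau)(I-\bar Q_k)$, part 3 of Lemma 1, concavity of $\log\det$ and Hadamard's inequality give
$$-R_k\le\frac1M\log\det(I-\hat Q_k)\le\frac1M\log\det(I-P_k)\le\frac1M\sum_i\log c_{ki}.$$
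Replace $c_{ki}$ by $(c_{ki}+c_{n+1-k,i})/2$. This leaves (24) unchanged. By convexity, the average over $i$ of the new values $-\log c_{ki}$ is at most $(R_k+R_{n+1-k})/2$. The resulting $M$ step profiles, with weights $1/M$, are therefore allowed in (7). Thus (24) is at most $\eta_{\rm one}+O(1/n)$. ∎

### G. Proof of Theorem 1

Choose a smooth density $\lambda$ on $\Omega$ that vanishes at the endpoints and has $\int(\lambda')^2/\lambda<\infty$. For a fixed seed there are finitely many transcripts, and their probabilities are smooth in $\omega$. The van Trees inequality [16] gives
$$\int\lambda(\omega)\,\mathbb E(\hat\omega-\omega)^2\,d\omega\ge\Big(\int\lambda\,\mathcal I+\int\frac{(\lambda')^2}{\lambda}\Big)^{-1}.$$
Propositions 1 and 2 are uniform in the seed, and $\mathcal I_0\to\infty$. Averaging over the seed and using (3) proves both lower bounds for every sequence $m\ge1$. The upper bounds are Proposition 3 below. ∎

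## IV. PROTOCOLS THAT ATTAIN THE MINIMAX MSE

**Proposition 3:** Suppose $m/\log n\to\infty$. Under either budget and for every $\varepsilon>0$, there are one-way protocols whose worst-case MSE is at most $(1+\varepsilon)/(\eta_{\rm one}\mathcal I_0)$ for large $n$. There are also two-round protocols whose worst-case MSE is at most $(1+\varepsilon)/(\eta_{\rm int}\mathcal I_0)$ for large $n$.

### A. Proof of Proposition 3

Choose profiles that nearly attain (6) or (7). Multiply them by a constant slightly smaller than one, which leaves a positive part of the budget unused. By dominated convergence, this changes the objective arbitrarily little.

Let $\delta>0$ be small. Below, $\kappa>0$ may depend on $\delta$ and the other fixed choices, but not on $n$, $m$ or $\omega$.

By Lemma 2 in Appendix B, a sensor can convey
$$v_k=q_kx_k+\sqrt{q_k(1-q_k)}\,b_k, \tag{25}$$
where $b_k$ is independent standard Gaussian noise. The cost is $-\log(1-q_k)+\delta+o(1)$ nats per snapshot. We use this on a fixed number of blocks, each with $\Theta(m)$ snapshots. The actual outputs can be coupled with (25) outside an event of probability $O(ne^{-\kappa m})$, so we analyze the ideal outputs.

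*1) Coarse estimate.* On $\lceil\delta m\rceil$ snapshots, use $q_k=1/2$. The beam $n^{-1/2}\sum_ke^{-i\omega'\sigma d_k}v_k$ has independent Gaussian coordinates of variance
$$\frac12+\frac\gamma4\left(\frac{\sin(n(\omega-\omega')/2)}{n\sin((\omega-\omega')/2)}\right)^2.$$
For $\omega'\in\Omega$ with $|\omega-\omega'|\ge\delta/n$, the squared ratio is bounded away from one. Let $\omega_1$ maximize the beam energy over a grid of spacing $n^{-2}$ in $\Omega$. Chi-square tail bounds give $|\omega_1-\omega|\le\delta/n$ outside an event of probability $O(n^2e^{-\kappa m})$.

*2) Reconstruction of the beams.* Consider first a single profile $r$. On the remaining snapshots, let $1-q_k=c_k$ be the average of $e^{-r}$ over the $k$th cell. By Jensen's inequality, $-\log c_k$ is at most the average of $r$ over that cell. Also $t_1=0$.

Condition on $\omega_1$, and multiply $x_k$ and $v_k$ by $e^{-i\omega_1\sigma d_k}$. The channel (25) is rotation invariant, so the receiver can do this after decoding. Steps 1 and 2 therefore take only one round. We now have
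$$x_k=\sqrt\rho\,e^{i\vartheta d_k}s+z_k,\qquad \vartheta=\sigma(\omega-\omega_1),\qquad|\vartheta|\le\delta.$$
Define $y_0,y_1,F$ by (2), and set
$$\hat y_0=\frac{1+\gamma}{1+\gamma(1-t_0)}\cdot\frac1{\sqrt n}\sum_kv_k,\qquad \hat y_1=\frac1{\sqrt n}\sum_kd_kv_k.$$
At $\vartheta=0$ these are the conditional means of $y_0$ and $y_1$ given $v=(v_k)$. Indeed,
$$\mathbb E[x_k|s,v]=v_k+c_k\sqrt\rho\,s,\qquad \mathbb E[s|v]=\frac{\sqrt\rho\sum_kv_k}{1+\gamma(1-t_0)}.$$

Since $\sum_kd_k=\sum_kd_kq_k=0$, the four vectors $\hat y_0$, $y_0-\hat y_0$, $\hat y_1$ and $y_1-\hat y_1$ are independent at $\vartheta=0$. Their coordinates are independent, with respective variances
$$(1+\gamma)(1-\epsilon_0),\qquad(1+\gamma)\epsilon_0,\qquad1-\epsilon_1,\qquad\epsilon_1,$$
up to discretization errors of order $1/n$.

*3) The statistics.* The one-way receiver computes $T=\langle J\hat y_0,\hat y_1\rangle$. If (7) uses several profiles, it applies them to blocks of relative sizes $\alpha_j$ and adds the statistics.

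The interactive receiver uses
$$T=F-\langle J(y_0-\hat y_0),y_1-\hat y_1\rangle=\frac1{\sqrt n}\sum_k\langle J(d_k\hat y_0-\hat y_1),x_k\rangle-\langle J\hat y_0,\hat y_1\rangle. \tag{26}$$
Having heard the first round, sensor $k$ can compute the $k$th inner product in this sum. These numbers are all $O(m)$ outside an event of probability $O(ne^{-\kappa m})$. Sending them to precision $1/n$ costs $O(\log(nm))=o(m)$ nats per sensor and changes $T$ by at most $n^{-1/2}$. This is the second round.

In both protocols the overhead is $O(\delta m)+o(m)$ nats per sensor. It fits in the unused budget when $\delta$ is small.

*4) Estimation.* Let $M'$ be the number of real coordinates used in step 2. Let $\eta>0$ be the objective value of the chosen profiles. At $\vartheta=0$, the variable $F$ is a sum of four orthogonal terms on each block, and $T$ retains one or three of them. Hence
$$\mathbb ET=0,\qquad\mathbb ET^2=\mathbb E[TF]=M'(1+\gamma)(\eta+o(1)).$$
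The score for $\vartheta$ at zero is $\gamma F/(1+\gamma)$. Thus $\mu(\vartheta)=\mathbb E_\vartheta T$ satisfies $\mu'(0)=M'\gamma(\eta+o(1))$.

The mean and variance of each snapshot's contribution to $T$ are polynomials in the per-snapshot covariances of $(y_0,y_1,\hat y_0,\hat y_1)$. These covariances and their first two derivatives in $\vartheta$ are bounded uniformly in $n$, because $|d_k|\le\sqrt3$. On $[-\delta,\delta]$ we therefore have
$$\mu'(\vartheta)=M'\gamma\big(\eta+O(\delta)+o(1)\big),\qquad\operatorname{Var}_\vartheta T=M'(1+\gamma)\big(\eta+O(\delta)+o(1)\big).$$

Let $\hat\vartheta\in[-\delta,\delta]$ minimize $|\mu(\hat\vartheta)-T|$, and output $\hat\omega=\omega_1+\hat\vartheta/\sigma$. For small $\delta$ the function $\mu$ is increasing, so $|\hat\vartheta-\vartheta|\le|T-\mu(\vartheta)|/\min\mu'$. The estimate is bounded on the exceptional events. It follows that
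$$\mathbb E(\hat\omega-\omega)^2\le\frac{(1+\gamma)(1+O(\delta)+o(1))}{\sigma^2M'\gamma^2\eta}+O(n^2e^{-\kappa m}),$$
uniformly in $\omega$. The last term is $o(1/(mn^2))$, and $M'/M\to1-\delta$. Taking $\delta$ small completes the proof. ∎

### B. Previous Results

Consider the scheme of [1], in which each reading is retained independently with probability $p$, and give the receiver the retained readings exactly. Suppose a snapshot is observed on a nonempty set $\mathcal S$ of sensors. The calculation leading to (3), applied to this subarray, gives the Fisher information
$$2\sigma^2\frac{(\rho|\mathcal S|)^2}{1+\rho|\mathcal S|}\operatorname{Var}_{k\in\mathcal S}(d_k).$$
By the law of large numbers and bounded convergence, the retained fraction of $\mathcal I_0$ tends to
$$\eta_{\rm drop}=\frac{(1+\gamma)p^2}{1+\gamma p}. \tag{27}$$
Through the van Trees inequality, this limits the worst-case performance of every estimator based on those readings, including MUSIC.

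If each retained reading costs a fixed $b$ nats, the rate is $R=pb$, and $\eta_{\rm drop}=O(R^2)$. The optimum is $\Theta(R)$ by Corollary 2. Independent deletion thus loses a factor of order at least $1/R$ in MSE at low rates. The time sharing in (7) avoids this loss by letting all sensors discard the same snapshots.

## V. NUMERICAL EVALUATION

Table I evaluates (9), (10) and (27). The entries come from the formulas, not from simulations. For random deletion we charge eight bits per retained reading and ignore quantization error.

**TABLE I.** Fraction of the Fisher information retained, for $\gamma=1$ and a per-sensor budget

| Bits per complex reading | Random deletion (upper bound) | Best one-way protocol | Best interactive protocol |
|:-:|:-:|:-:|:-:|
| 2 | 0.100 | 0.643 | 0.964 |
| 3 | 0.205 | 0.817 | 0.992 |
| 4 | 0.333 | 0.907 | 0.998 |

With two bits per complex reading, the optimal two-round protocol has an asymptotic MSE within four percent of the centralized Cramér–Rao bound.

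## VI. CONCLUSION

We determined the minimax MSE of DOA estimation at every fixed positive rate, for a single Gaussian source in white Gaussian noise and a large uniform linear array with fixed known array SNR. Gaussian quantization with rate allocation and time sharing is optimal among separate encoders. Gaussian quantization followed by one round of scalar messages is optimal among all interactive protocols.

Our protocols use random codebooks, and we have not addressed their computational cost. The results do not cover rates that vanish with $n$, fixed per-sensor SNR, or multiple sources.

## APPENDIX A
## PERTINENT ENTROPY AND DETERMINANT INEQUALITIES

The matrices below are random and positive definite, with integrable log-determinants. This holds in our applications, where second moments and conditional differential entropies are finite.

**(A1)** $\mathbb E\operatorname{tr}(BC)\ge M\,G(B)G(C)$.

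Apply the arithmetic–geometric mean inequality to the eigenvalues of $B^{1/2}CB^{1/2}$, and then Jensen's inequality.

**(A2)** $G(B+C)\ge G(B)+G(C)$, and $G(aB)=aG(B)$ for constants $a>0$. In particular, $G$ is concave.

With $H=(B+C)^{-1}$, (A1) gives
$$M=\mathbb E\operatorname{tr}(HB)+\mathbb E\operatorname{tr}(HC)\ge M\,\frac{G(B)+G(C)}{G(B+C)}.$$

**(A3)** If $\mathbb E[B|\mathcal F]\preceq C$, then $G(B)\le G(C)$.

This follows from concavity and monotonicity of $\log\det$.

**(A4)** $G(\operatorname{Cov}(v|\mathcal F))\ge\mathsf N(v|\mathcal F)$.

This is the Gaussian maximum entropy bound [17], applied conditionally.

**(A5)** Let $a_l\in\mathbb R^2$ and $b_l>0$ be deterministic. Suppose $G(B_l)\ge b_l$ and $\Gamma=\sum_lb_la_la_l^T$ is invertible. Then
$$\frac1M\mathbb E\log\det\sum_la_la_l^T\otimes B_l\ge\log\det\Gamma.$$

Put $f_l=\sqrt{b_l}\,\Gamma^{-1/2}a_l$, so that $\sum_lf_lf_l^T=I_2$. The matrix $V$ with block rows $f_l^T\otimes I_M$ is an isometry. Let $H$ be block diagonal with blocks $B_l/b_l$. Scalar Jensen's inequality, applied in an eigenbasis of $V^THV$, gives
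$$\log\det(V^THV)\ge\operatorname{tr}\big(V^T(\log H)V\big)=\sum_l\|f_l\|^2\log\det(B_l/b_l).$$
The right side has nonnegative expectation. The left side equals $\log\det\sum_la_la_l^T\otimes B_l-M\log\det\Gamma$, which proves the claim. In (18) we use $a_l=L^{-1/2}(1,d_{k_l})^T$ and $b_l=(1-\tau)c_{k_l}$.

**(A6)** If the $v_l$ are independent given $\mathcal F$, then $\mathsf N(\sum_lv_l|\mathcal F)\ge\sum_l\mathsf N(v_l|\mathcal F)$.

Apply the Shannon–Stam entropy power inequality [17] to each conditional law, and average using the scalar case of (A2).

## APPENDIX B
## SIMULATING A GAUSSIAN CHANNEL WITH FINITELY MANY BITS

The following is a standard use of rejection sampling; compare [15].

**Lemma 2:** Let $x\sim\mathcal N(0,(1+\rho)I_{2\ell})$, $0\le q<1$ and $\delta>0$, and let $v$ be given by (25). With shared randomness, a message of $\ell(-\log(1-q)+\rho+\delta)+O(1)$ nats determines a vector $\tilde v$ such that the laws of $(x,\tilde v)$ and $(x,v)$ are within $O(e^{-\kappa\ell})$ in total variation. The constants depend only on $\delta$.

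*Proof:* For $q=0$ nothing is sent. Otherwise let $\phi(x,v)=p(v|x)/p(v)$ and
$$a=\log\frac{1+q\rho}{1-q}\le-\log(1-q)+\rho.$$
Under the joint law, $\log\phi-\ell a$ is half the difference of two $\chi^2_{2\ell}$ variables. With $H=e^{\ell(a+\delta/2)}$, it follows that $\mathbb P(\phi>H)=O(e^{-\kappa\ell})$.

The shared codebook consists of $\lceil He^{\ell\delta/2}\rceil$ independent samples from $p(v)$. The sensor accepts each with probability $\min(1,\phi/H)$. It sends the first accepted index, or the index one if none is accepted.

Let $\zeta(x)=\int\min(\phi,H)\,p(v)\,dv$. Then $\mathbb E(1-\zeta)\le\mathbb P(\phi>H)$. Given $x$, an accepted sample has density $\min(\phi,H)p(v)/\zeta$, which is within $1-\zeta$ of $p(v|x)$ in total variation. The probability of no acceptance is at most
$$\mathbb P(\zeta<1/2)+\exp(-e^{\ell\delta/2}/2)=O(e^{-\kappa\ell}).\qquad∎$$

## APPENDIX C
## PROOFS OF COROLLARIES 1 AND 2

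*Corollary 1.* The objective in (6) increases with $r$, so $r\equiv R$ is optimal. This gives (9). The same profile attains the value (10), and it remains to bound (7) from above.

Let $\mathbb E_\alpha$ denote averaging with the weights $\alpha_j$. Both $\nu$ and $u^2d\nu$ are probability measures. Jensen's inequality and the per-sensor budget therefore give $\mathbb E_\alpha(-\log t_0)\le R$ and $\mathbb E_\alpha(-\log t_2)\le R$.

The function $a\mapsto(1-e^{-a})^2$ is convex up to $\log2$ and concave afterwards. If $e^R\ge1+2R$, then $R>\log2$ and the tangent at $R$ is nonnegative at zero. That tangent then lies above the whole graph. With $q=1-e^{-R}$, we obtain
$$\mathbb E_\alpha(1-t_0)^2\le q^2,\qquad\mathbb E_\alpha(1-t_2)^2\le q^2.$$

Next, $(1-\epsilon_0)^2=\psi((1-t_0)^2)$, where $\psi(a)=(1+\gamma)^2a/(1+\gamma\sqrt a)^2$. The derivative $\psi'(a)=(1+\gamma)^2/(1+\gamma\sqrt a)^3$ is positive and decreasing. Hence $\mathbb E_\alpha(1-\epsilon_0)^2\le\psi(q^2)$. By Cauchy–Schwarz, (7) is at most $q\sqrt{\psi(q^2)}$, which is (10). ∎

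*Corollary 2.* Write $\bar r=\int r\,d\nu$. Jensen's inequality gives $t_0\ge e^{-\bar r}$ and $t_2\ge3e^{-2}e^{-\bar r}$, since $\int\log u^2\,d\nu=\log3-2$. Also,
$$\frac{t_0}{1+\gamma}\le\epsilon_0\le t_0,\qquad\epsilon_1\le1-(1-\epsilon_0)(1-\epsilon_1)\le\epsilon_0+\epsilon_1.$$
These bounds and convexity of the exponential give the lower bounds on $1-\eta$ as $R\to\infty$. The profile $r\equiv R$ gives the upper bounds.

For low rates, use $1-\epsilon_0\le(1+\gamma)\bar r$ and $1-\epsilon_1\le3\bar r$. They imply $\eta_{\rm one}\le3R$ and $\eta_{\rm int}\le(4+\gamma)R$. Mixing $r\equiv1$ and $r\equiv0$ with weights $R$ and $1-R$ shows that $\eta_{\rm one}=\Theta(R)$.

Finally, under the total budget, take $r=R/\delta$ on the outermost fraction $\delta$ of the array and $r=0$ elsewhere. This gives
$$\liminf_{R\to0}\eta_{\rm int}/R\ge1+\gamma+3(1-\delta)^2.$$
Let $\delta\to0$. ∎
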